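# Exact Neural Generation of Order Statistics in Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The order statistics (OS) of $N$ i.i.d. uniforms are the basic model for ranked data. Pachebat [2025] generates them with expected error $\mathcal O(\varepsilon\ln N)$ per coordinate, applying ReLU blocks of size $\mathcal O(\varepsilon^{-2}\ln\varepsilon^{-1})$ to each coordinate. Sorting networks remove the error at total size $\mathcal O(N\ln N)$, and no ReLU network that sorts is asymptotically smaller. We prove that a ReLU network with $\mathcal O(N)$ neurons, weights and uniform seeds generates the joint law of the OS **exactly**. This order is optimal: $\Omega(N)$ neurons are needed even for error $c/N$, with any number of seeds and weights. The construction rests on a lattice representation of uniform spacings and on an exact cancellation of the errors made when discrete choices are replaced by continuous ones.

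## 1 Introduction

A generator of ranked data must output sorted vectors with the right dependence between ranks. Motivated by impact investing, Pachebat [2025] asked how large a ReLU generator of uniform OS must be. The main theorem of that paper uses Sukhatme's exponential representation and two scalar networks, each evaluated $N$ times. Written as one feedforward network, it has size $\mathcal O(N\varepsilon^{-2}\ln\varepsilon^{-1})$ and error $\mathcal O(\varepsilon\ln N)$.

Known tools already do better. Taylor-type approximation of the scalar blocks [Yarotsky, 2017, Bailey and Telgarsky, 2018] gives size $N\operatorname{polylog}(\varepsilon^{-1})$. Moreover, ReLU networks sort exactly. Bitonic sort takes $\mathcal O(N\ln^2N)$ weights [Siegel, 2023, Huybrechs, 2025], and the network of Ajtai et al. [1983] takes $\mathcal O(N\ln N)$. To our knowledge, the latter is the best existing bound for exact generation. Sorting cannot be improved further: it has $N!$ affine pieces and $k$ neurons produce at most $2^k$, so $k\ge\log_2N!$.

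A generator, however, only has to produce the right law. We show that this is strictly cheaper than sorting.

**Contributions.** (i) A representation of uniform spacings by discrete choices, minima and sums; (ii) an exact ReLU generator of size $\mathcal O(N)$; (iii) a matching lower bound on the number of neurons, valid also for approximate generators.

## 2 Background

Write $U_{1:N}\le\dots\le U_{N:N}$ for the uniform OS. Throughout, $n=N+1$ and $M=2N+1$. For a real $u$, let $u_\pm=\max(\pm u,0)$, let $[u]=\min(1,u_+)$, and let $\langle u\rangle$ be the distance from $u$ to $\mathbb Z$. For a nonnegative vector, $|\cdot|$ is the sum of its entries. A *composition* of $T$ into $k$ parts is a vector of $k$ nonnegative integers with sum $T$.

**ReLU generators.** A network is a directed acyclic graph in which each non-input node computes an affine function of its predecessors, possibly followed by $u\mapsto u_+$. Nodes that apply this map are *neurons*. As in Yarotsky [2017], weights are arbitrary reals and connections may skip layers. The *size* is the number of nodes plus the number of edges. Purely affine hidden nodes can be removed at a constant factor, since $u=u_+-u_-$. A *generator* is a network whose inputs, called *seeds*, are i.i.d. $\mathrm{Unif}(0,1)$.

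Every copy of a repeated block is counted. Otherwise a sorting network would count as a single neuron.

**Uniform OS facts.** Let $\mu$ be the uniform law on $\Sigma=\{x\in\mathbb R_+^n:|x|=M\}$. If $x\sim\mu$, then $(x_1,\dots,x_N)/M$ has density $N!$ on $D=\{z\in\mathbb R_+^N:|z|\le1\}$, and its partial sums are distributed as the OS. Also $x_i/M=E_i/\sum_{k\le n}E_k$ jointly in law, with i.i.d. standard exponentials $E_i$ [David and Nagaraja, 2004].

## 3 Theory

We give the representation first, then the generator and the lower bound. Appendix C contains the proofs. Define $q_0,\dots,q_N$ and a probability law $\tau$ by

$$\prod_{k=1}^N\Big(1+\frac t{N+k}\Big)=\sum_{L=0}^Nq_L\frac{t^L}{L!},\qquad \tau(\ell)\propto\frac{q_{|\ell|}}{\prod_{i=1}^n(\ell_i+1)!}\quad(\ell\in\mathbb N^n,\ |\ell|\le N).\tag{1}$$

**Theorem 1 (Lattice representation).** *Draw $\ell\sim\tau$ and let $j$ be the first index with $\ell_j=0$, which exists because $|\ell|<n$. For $i\ne j$, let $V_i$ be the minimum of $\ell_i+1$ fresh uniforms, and put $s=\sum_{i\ne j}V_i$. Draw a uniform composition $G$ of $M-\lceil s\rceil$ into $n$ parts, and set*

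$$x_i=G_i+V_i\quad(i\ne j),\qquad x_j=M-\sum_{i\ne j}x_i.\tag{2}$$

*Then $x\sim\mu$.*

**Theorem 2 (Exact linear-size generator).** *There is an absolute constant $C$ such that, for every $N\ge1$, some ReLU generator of size at most $CN$ has output*

$$(\hat U_{1:N},\dots,\hat U_{N:N})\overset d=(U_{1:N},\dots,U_{N:N}).$$

**Theorem 3 (Lower bound).** *There are constants $c>0$ and $N_0$ with the following property. If $N\ge N_0$ and the output of a ReLU generator can be coupled with the OS so that $\mathbb E|\hat U_{r:N}-U_{r:N}|\le c/N$ for every $r$, then the generator has at least $cN$ neurons, whatever its number of seeds and edges.*

The optimal size and the optimal number of neurons are therefore both $\Theta(N)$, uniformly over all errors $0\le\varepsilon\le c/N$.

Other marginals follow by quantile mapping. Suppose a scalar network $Q$ of size $S$ satisfies $\int_0^1|Q-F^{-1}|\le\varepsilon$. Applying it to each output generates the OS of $F$ in size $\mathcal O(NS)$, with expected error at most $\varepsilon$ on average over the coordinates.

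**Discussion and intuition.** Theorem 1 avoids logarithms, products and global sorting. It uses at most $2N$ uniforms in its minima, and its integer vectors have sum $\mathcal O(N)$. One coordinate may still need much more work than another, while a network has fixed wiring. We therefore route the few expensive coordinates to geometrically shrinking pools, which have more gates per entry.

The remaining obstacle is continuity. Replacing a discrete choice by a steep ramp changes the law slightly. We combine the distances to all discontinuities into one *margin*, designed to be uniform and independent of the sample. When the margin is small, the output slides to a simple reference vector, which hides the ramps. The slide creates a small excess density with an explicit formula. The network estimates this density without bias and removes exactly that much mass.

## 4 Discussion

**Related work.** The closest results are those of Pachebat [2025] and the sorting constructions of Section 1. Dutta et al. [2026] approximate a single order statistic, the median, by networks of linear width and constant depth. When logarithms or powers are unit-cost operations, linear-time sampling of sorted uniforms is classical [Bentley and Saxe, 1980, Devroye, 1986]. Gaps between sampling and computing are a theme of Viola [2012].

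Theorem 1 is a finite, fixed-sum counterpart of the method of Marsaglia [1961], who writes an exponential variable as an integer plus the minimum of a random number of uniforms. Our routing lemma uses the superconcentrator of Pippenger [1996], together with the blocking and packing ideas of oblivious compaction [Peserico, 2018, Asharov et al., 2020, 2021]. Bailey and Telgarsky [2018] replace steps by ramps in generators, at the price of a small error. Our rule for combining margins is a variant of the combination of Simes [1986], and the use of unbiased estimates as probabilities is in the spirit of Keane and O'Brien [1994].

**Limitations.** The results concern expressivity, and we report no experiments. The constant $C$ is large, the depth may be linear in $N$, and the weights grow quickly with $N$. The generator uses a constant multiple of $N$ seeds, whereas the Sukhatme and sorting generators use exactly $N$.

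**Conclusion and outlook.** Exact generation of uniform OS costs $\Theta(N)$, a logarithmic factor less than sorting. We do not know whether linear size is possible with exactly $N$ seeds, or with logarithmic depth.

## A Algorithms

The parameters and auxiliary maps are defined in Appendix C.2.

**Algorithm 1: One trial** (see Lemma 6)

1. Draw $\alpha\in\{0,\dots,n\}$ with $\mathbb P(\alpha=0)=\kappa$ and $\mathbb P(\alpha=i)=\kappa\gamma\delta$ for $i\ge1$.
2. If $\alpha=0$, draw $j$ and $(V_i)_{i\ne j}$ as in Theorem 1. Otherwise let $j=\alpha+1$ (cyclically), draw $V_\alpha$ uniformly on $[0,2\delta]\cup[1-2\delta,1]$, and draw the other $V_i$, $i\ne j$, uniformly on $[0,1]$.
3. Set $s=\sum_{i\ne j}V_i$. Draw a uniform composition $G$ of $M-\lceil s\mathbf 1_{\alpha=0}\rceil$ into $n$ parts, and define $x$ by (2).
4. Draw $\theta$ uniformly on $[0,1]^{2n}$. Return $x$, and *accept* if $\nu(x,\theta)=\alpha$.

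**Algorithm 2: The generator**

1. Run two independent trials. Let $X^k$ be the positive part of $(x^k_1,\dots,x^k_N)/M$, for $k=1,2$.
2. Draw the reference vector $Y$. Let $\Delta$ be $12\eta\Psi(X^1)+(\kappa^{-2}-1)\Psi'(X^1)$, clipped to $[-\frac14,\frac14]$. Set $b=\frac12-\Delta$.
3. Compute the margin $m$ of Lemma 8, and set
$$t_1=2-3\Big[\frac{\min(m,b-m)}{3\eta}\Big],\qquad t_2=2-3\Big[\frac{\min(m-b,1-m)}{3\eta}\Big].$$
4. Return the partial sums of $\hat X=H(X^1,Y,t_1)+H(X^2,Y,t_2)-Y$.

## B Classical Results

**(B1) Sorting networks** [Ajtai et al., 1983]. A fixed sequence of $\mathcal O(k\ln 2k)$ compare-and-swap operations sorts any $k$ numbers.

**(B2) Expanders** (by the standard random construction; see Hoory et al. [2006]). There are constants $d$ and $a_0>0$ such that the following bipartite graphs exist for all large $k$.

- (a) A graph with $k$ left vertices of degree $d$ and $\lceil k/2\rceil$ right vertices, in which every left set $S$ with $|S|\le a_0k$ has at least $3d|S|/4$ neighbors.
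- (b) A graph with $k+k$ vertices and $\mathcal O(k)$ edges, in which any two sets of size at least $a_0k$ on opposite sides are joined by an edge.

**(B3) Newton's inequalities** [Hardy et al., 1952]. The elementary symmetric polynomials of positive numbers satisfy $e_L^2\ge(1+1/L)e_{L-1}e_{L+1}$.

**(B4) Bernstein's inequality** [Vershynin, 2018]. If $W$ is a sum of $n$ i.i.d. nonnegative variables $W_i$ with $\mathbb Ee^{W_i}\le e^e$, then $\mathbb P(|W-\mathbb EW|\ge u)\le2e^{-c_1u^2/N}$ for $0\le u\le N$, with $c_1>0$ absolute.

**(B5) Sign patterns** (the Sauer–Shelah lemma for half-spaces [Vershynin, 2018]). As $w$ ranges over an affine subspace of $\mathbb R^N$ of dimension at most $k<N$, the set $\{i:w_i>0\}$ takes at most $(eN/(k+1))^{k+1}$ values.

## C Proofs

### C.1 Proof of Theorem 1

Take $x\sim\mu$, with integer parts $G$ and fractional parts $V$. Then $V$ lies in $\Gamma=\{v\in[0,1)^n:|v|\in\mathbb Z\}$. Let $\sigma$ be the Haar probability measure of $\Gamma$, viewed as a subgroup of the torus. Under $\sigma$, any $N$ coordinates are i.i.d. uniform and determine the remaining one.

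Lebesgue measure on $\Sigma$, in any $N$ coordinates, corresponds to $\sigma$ times counting measure on the compositions $G$ of $M-|v|$. Put $t=\sum_i(1-v_i)$, so that $M-|v|=N+t$. The number of these compositions is $\prod_{k=1}^N(N+k+t)/N!$. Hence $G$ is uniform given $V$, and the $\sigma$-density of $V$ is proportional to

$$\sum_Lq_L\frac{t^L}{L!}=\sum_{|\ell|\le N}q_{|\ell|}\prod_{i=1}^n\frac{(1-v_i)^{\ell_i}}{\ell_i!}.$$

The term indexed by $\ell$ does not involve $v_j$. Its integral is therefore $q_{|\ell|}/\prod_i(\ell_i+1)!$. After normalization, it makes the $V_i$, $i\ne j$, independent with densities $(\ell_i+1)(1-v)^{\ell_i}$, which are those of the stated minima. Finally, $|V|=\lceil s\rceil$. ∎

### C.2 Proof of Theorem 2

A *program* is a network that may also contain *coins*. A coin takes a previously computed $p\in[0,1]$, required to have finitely many possible values, and returns $\mathbf 1\{\xi<p\}$ for a fresh seed $\xi$. We first implement Theorem 1 with coins and then remove them.

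All computed values are bounded. Minima, maxima, absolute values, Boolean operations, and comparisons of quantities with finitely many possible values are exact ReLU networks of constant size. So is the product of a bit $b$ and a real $u\in[-B,B]$:

$$bu=(u-B(1-b))_+-(-u-B(1-b))_+.$$

We can thus branch by computing both branches and selecting one.

#### Moving data

**Lemma 1 (Look-up).** *A network of size $\mathcal O\big((r+t)\ln(2\min(r,t))\big)$ reads a fixed table of $t$ reals at $r$ given integer addresses.*

*Proof.* Split the queries and the table entries into groups of size at most $u=\min(r,t)$. There are $\mathcal O((r+t)/u)$ pairs consisting of a query group and a table group. For each pair, sort the records by address using (B1), with entries before queries in case of a tie. In one scan, give each query the value of the latest entry if their addresses agree, and $0$ otherwise. Undo the recorded swaps, and add the answers over the table groups. ∎

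**Lemma 2 (Compaction).** *Given $k$ bounded reals and $k$ bits marking some of them, a network of size $\mathcal O(k)$ moves the marked reals to the first positions, by a bijection that depends only on the marks. The inverse movement also has size $\mathcal O(k)$.*

*Proof.* We build an acyclic graph with $\mathcal O(k)$ edges, and compute from the marks one bit per edge, so that the marked values follow disjoint paths of active edges. Each vertex sums the values on its active incoming edges. Reversing the edges gives the inverse movement.

*Step 1: Pippenger's graph.* We construct $\mathcal S_k$, with $k$ inputs, $k$ outputs and $\mathcal O(k)$ edges, in which any input set and output set of equal size are joined by disjoint paths found with $\mathcal O(k\ln2k)$ Boolean gates. For bounded $k$, use the complete bipartite graph. Otherwise join inputs to outputs by (B2b), and attach both sides to a copy of $\mathcal S_{\lceil k/2\rceil}$ by (B2a).

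One pass over the edges of (B2b) finds a maximal matching between the two sets. The unmatched sets have equal size, less than $a_0k$. In (B2a), a set $S$ of at most this size has at least $d|S|/2$ neighbors adjacent to only one of its elements. So at least half of $S$ has such a private neighbor. Match those elements to private neighbors, delete them, and repeat. After $\mathcal O(\ln k)$ rounds of $\mathcal O(k)$ gates, both unmatched sets are mapped injectively to terminals of $\mathcal S_{\lceil k/2\rceil}$. Recursion completes the paths.

*Step 2: linear cost.* We may assume $k\ge16$. Let $w=\lfloor\frac14\log_2k\rfloor$, and pad the array to $\mathcal O(k/w)$ words of length $w$, their number being a power of two. Pair the words and compact each pair with $\mathcal S_{2w}$. Its $\mathcal O(w)$ edge bits are a function of $2w$ marks. Store them as one integer in a table with $4^w\le\sqrt k$ entries, read the table by Lemma 1, and extract the bits by $\mathcal O(w)$ comparisons. For $r$ pairs this costs $\mathcal O((r+\sqrt k)\ln k)$.

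In each pair, the first word is now full or the second is empty. Set aside one such word and keep the other. Repeat with the kept words until one remains; its marked entries form a prefix. The number of pairs halves each time, so all rounds together cost $\mathcal O(k)$.

Move the full words that were set aside to the front, using $w$ parallel copies of Pippenger's graph with common edge bits. This costs $\mathcal O(k+(k/w)\ln k)=\mathcal O(k)$. Place the remaining word just after them, using $\mathcal O(k)$ further edges. ∎

#### Implementing the representation

**Lemma 3 (Compositions).** *A program of size $\mathcal O(B)$, given integers $k\ge1$ and $T\ge0$ with $k+T\le B$, outputs a uniform composition of $T$ into $k$ parts, padded with zeros.*

*Proof.* For variable $a\le b\le B$, we can draw a uniform $a$-subset of $\{1,\dots,b\}$ in size $\mathcal O(B)$. Visit $i=B,\dots,1$ and, when $i\le b$, include $i$ with probability $1/i$ times the number of elements still to be chosen.

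A uniform $(k-1)$-subset of $\{1,\dots,k+T-1\}$ encodes a uniform composition by stars and bars. One scan counts its odd parts, or its nonzero parts. So we can sample either count with its correct law.

Sample the number $a$ of odd parts, and then a uniform $a$-subset $O$ of $\{1,\dots,k\}$. Given that its odd parts are indexed by $O$, a uniform composition equals $\mathbf 1_O+2G'$, where $G'$ is a uniform composition of $T'=(T-a)/2$ into $k$ parts. Sample the support of $G'$ in the same way, and let $k'$ be its size. If $k'=0$, we are done.

Otherwise the entries of $G'-1$ on the support form a uniform composition of $T'-k'$ into $k'$ parts. Since $k'+(T'-k')\le B/2$, we draw it recursively and move it to the support by Lemma 2. Its law is exchangeable, so the bijection used does not matter. The size satisfies $C(B)\le C(\lfloor B/2\rfloor)+\mathcal O(B)$. ∎

The next two lemmas use *pools*. For $0\le v\le J=\lfloor\log_2N\rfloor$, pool $v$ has $r_v=\lfloor N/2^v\rfloor$ slots and holds the coordinates with $\ell_i\ge2^v$. These fit whenever $|\ell|\le N$. Lemma 2 fills pool $0$ from the original array, fills each later pool from the previous one, and sends results back. The total cost is $\mathcal O(n+\sum_vr_v)=\mathcal O(N)$.

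**Lemma 4 (Minima).** *A network of size $\mathcal O(N)$, given seeds and $\ell\in\mathbb N^n$ with $|\ell|\le N$, outputs independent $V_1,\dots,V_n$, where $V_i$ is the minimum of $\ell_i+1$ uniforms.*

*Proof.* Take $N$ seeds, and compute with a binary tree the minima of the $r_v$ consecutive blocks of length $2^v$, for every $v$. Give each coordinate a remainder, initially $\ell_i$, and a running minimum, initially $1$. Fill the pools and process them in the order $v=J,\dots,0$, sending the updated records back one pool each time.

At level $v$, all remainders are below $2^{v+1}$. Suppose $a$ slots have remainder at least $2^v$. The seeds used so far form a prefix whose length is a multiple of $2^v$. Mark the next $a$ blocks of length $2^v$, which exist because $|\ell|\le N$. Compact their minima and move them to the $a$ slots, at cost $\mathcal O(r_v)$. Each of these slots updates its minimum and subtracts $2^v$ from its remainder.

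In the end, the coordinates have received disjoint sets of $\ell_i$ seeds, determined by $\ell$ alone. Include one more private seed in each minimum. ∎

**Lemma 5 (The law $\tau$).** *A program of size $\mathcal O(N)$ samples $\tau$ exactly.*

*Proof. Step 1: comparison with a product law.* Put $y_k=1/(N+k)$, so that $q_L=L!\,e_L(y)$. Let $h(L)=q_{L+1}/q_L$, with $q_{N+1}=0$. Draw an $L$-subset $S$ with probability proportional to $\prod_{k\in S}y_k$, and let $W=\sum_{k\notin S}y_k$. For $L<N$,

$$h(L)=\mathbb EW,\qquad h(L)h(L+1)=\mathbb E\Big(W^2-\sum_{k\notin S}y_k^2\Big)\ge h(L)^2-\frac{h(L)}N.$$

Together with (B3), this gives

$$\frac{N-L}{2N}\le h(L)\le\frac{N-L}N,\qquad0\le h(L)-h(L+1)\le\frac1N.\tag{3}$$

Extend $h$ to $[0,N]$ by linear interpolation.

For $0\le\lambda\le1$, let $\pi_\lambda(k)\propto\lambda^k/(k+1)!$ on $\mathbb N$. Its mean $\chi(\lambda)$ is continuous, and $\chi(\lambda)\le\lambda$ because $k\pi_\lambda(k)\le\lambda\pi_\lambda(k-1)$. By the intermediate value theorem, some $L_*\in[0,N]$ satisfies $L_*=n\chi(h(L_*))$. Fix $\lambda=h(L_*)$. By (3), $L_*\le2(N-L_*)$, so $L_*\le2N/3$ and $\lambda\ge1/6$.

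Let $\pi=\pi_\lambda^{\otimes n}$. Under $\pi$, the sum $|\ell|$ has mean $L_*$ and satisfies (B4).

The sequence $q_L\lambda^{-L}$ has successive ratios $h(L)/\lambda$, so it is maximal at $\lceil L_*\rceil$. Let $\rho(L)$ be this sequence divided by its maximum, and set $\rho(L)=0$ for $L>N$. With $u=|L-L_*|$, we claim that

$$\rho(L)\ge\exp(-6-62u^2/N)\qquad(0\le L\le N).\tag{4}$$

There are three cases, each using (3).

- If $L<\lceil L_*\rceil$, then $-\ln\rho(L)$ is a sum of at most $u+1$ terms $\ln(h(i)/\lambda)\le6u/N$.
- If $\lceil L_*\rceil\le L\le5N/6$, it is a sum of at most $u$ terms $\ln(\lambda/h(i))\le12u/N$.
- If $L>5N/6$, then $u\ge N/6$ and $\rho(L)\ge\prod_{i<N}h(i)\ge(2e)^{-N}$.

Now $\tau(\ell)=\rho(|\ell|)\pi(\ell)/Z$ for a normalizing constant $Z\le1$. By (4) and (B4), $Z\ge c_0$ for an absolute $c_0>0$. Indeed, for large $N$, with probability at least $1/2$ the sum $|\ell|$ is within $\mathcal O(\sqrt N)$ of $L_*$ and at most $N$. The finitely many other $N$ only affect $c_0$.

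*Step 2: proposals.* A *proposal* simulates $\ell\sim\pi$, returns $\ell$ if $|\ell|\le N$, and reports failure otherwise. It has size $\mathcal O(N)$, as follows.

Each coordinate first tosses a coin to decide whether $\ell_i\ge1$. Each occupied slot of pool $v$ tosses a coin, with the appropriate conditional probability, to decide whether $\ell_i\ge2^{v+1}$. If so, it moves to the next pool. If not, it draws the $v$ remaining binary digits of $\ell_i$ in turn. After $a$ digits, the conditional probability of the next is read from a table of size $2^a$. By Lemma 1, all look-ups together cost

$$\mathcal O\Big(\sum_{v\le J}\big(v^2r_v+2^v\ln(2r_v)\big)\Big)=\mathcal O(N),$$

since $r_v\le2^{J+1-v}$. If a pool overflows, or a coordinate leaves pool $J$, then $|\ell|>N$ and we report failure. Otherwise we send the values back and check whether $|\ell|\le N$.

*Step 3: a sampler that never fails.* Run $k$ independent proposals. Return the first successful one that minimizes $\big||\ell|-L_*\big|$, or the zero vector if all fail. Call the resulting law $\beta$. The ratio $\beta(\ell)/\pi(\ell)$ depends only on $|\ell|$.

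Fix $\ell$ with $|\ell|\le N$ and let $u=\big||\ell|-L_*\big|$. A failed proposal has sum at distance at least $N/3\ge u/3$ from $L_*$. So if a proposal equal to $\ell$ is selected, all the others have distance at least $u/3$. By (B4),

$$\beta(\ell)\le k\,\pi(\ell)\big(2e^{-c_1u^2/(9N)}\big)^{k-1}+\mathbf 1_{\ell=0}\big(2e^{-c_1N/9}\big)^k.$$

We have $\tau\ge\rho\pi$ and $\pi(0)\ge e^{-n}$. By (4), a large enough absolute constant $k$ therefore gives $\beta\le K\tau$ for an absolute $K\ge2$.

*Step 4: correction.* Run a proposal and, if it succeeds, accept it with probability

$$Z\,\frac{\tau(\ell)-\beta(\ell)/K}{\pi(\ell)}\in[0,1].$$

This number depends only on $|\ell|$ and is read from a table. Acceptance has probability $Z(1-1/K)\ge c_0/2$, and an accepted vector has law $(\tau-\beta/K)/(1-1/K)$.

A constant number of independent attempts yields an acceptance with some probability $p\ge1-1/K$. Keep the first accepted vector with probability $(1-1/K)/p$. If nothing is kept, output an independent sample of $\beta$. The output law is $(\tau-\beta/K)+\beta/K=\tau$. ∎

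#### Avoiding the jumps of the ceiling

The ceiling in Theorem 1 jumps when $x_j$ crosses an integer. Algorithm 1 rejects samples near these jumps and replaces them by samples drawn without the ceiling. Fix $0<\delta<1/4$, and put

$$\gamma=4\binom{M+N}N\frac{N!}{M^N},\qquad\kappa=\frac1{1+n\gamma\delta},\qquad p_i=\Big[2-\frac{\langle x_i\rangle}\delta\Big],\qquad p_{n+i}=\Big[\frac{x_i}\delta\Big]\quad(i\le n).$$

We call the $2n$ bits $\mathbf 1\{\theta_i<p_i\}$ *tests*, to distinguish them from coins. Let

$$A=\{i\le n:\theta_i<p_i\},\qquad A'=\{i\le n:\theta_{n+i}<p_{n+i}\}.$$

Set $\nu(x,\theta)=0$ if $A=\emptyset$. Otherwise let $\nu$ be the least $i\in A$ with $i+1\in A'$ (cyclically), or $-1$ if there is none.

**Lemma 6 (Trials).** *Algorithm 1 is a program of size $\mathcal O(N)$, uniformly in $\delta$, augmented by one ceiling and $2n$ tests. It accepts with probability $\kappa$. Given acceptance, $x\sim\mu$ and $\theta$ is uniform and independent of $x$.*

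*Proof.* The size follows from Lemmas 3–5, with $\alpha$ and $j$ stored as indicator vectors. For $i\ne j$ we have $\langle x_i\rangle=\min(V_i,1-V_i)$. Also $\langle x_j\rangle=\langle s\rangle$, a continuous function of $s\in[0,N]$ with $2N$ affine pieces.

Let $x\in\Sigma$. For each $i$, either $p_i=1$ or $p_{n+i}=1$, and the latter holds for some $i$. So almost surely $A\cup A'=\{1,\dots,n\}$ and $A'\ne\emptyset$. If $\nu=-1$, then $A$ is nonempty and closed under $i\mapsto i+1$, which forces $A'=\emptyset$. Hence $\nu\in\{0,\dots,n\}$ almost surely.

Given $\alpha=0$, we have $x\sim\mu$ by Theorem 1. Given $\alpha=i\ge1$, acceptance implies $x_{i+1}>0$, hence $x\in\Sigma$, and it implies $\langle x_i\rangle<2\delta$. On that region the density of $x$ is $\big(4\delta\binom{M+N}N\big)^{-1}$, which is $(\gamma\delta)^{-1}$ times the density of $\mu$.

Thus, for every $i\in\{0,\dots,n\}$, accepted trials with $\alpha=i$ contribute the measure $\kappa\,\mathbf 1\{\nu(x,\theta)=i\}\,\mu(dx)\,d\theta$. Sum over $i$. ∎

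#### Sliding to a reference vector

Let $Y$ have i.i.d. coordinates, each the sum of two seeds divided by $2N$. Then $Y\in D$. Write $f$ and $\bar F$ for the density and survival function of one coordinate, and $f_Y$ for the joint density. Define, coordinatewise,

$$H(X,Y,t)=\min(X+t_+,\,Y+t_-),\qquad-1\le t\le2.$$

If $X\in D$, then $H\in D$ for all $t$, and $H=X$ at $t=-1$. For any $X\ge0$, we have $H=Y$ when $t\ge1$. Let $g$ be the density of $H(X,Y,t)$ when $X$ is uniform on $D$, $t$ is uniform on $[-1,2]$, and $X,Y,t$ are independent.

**Lemma 7 (Unbiased densities).** *There are programs $\Psi,\Psi'$ of size $\mathcal O(N)$ with $\mathbb E\Psi(z)=g(z)/N!$ and $\mathbb E\Psi'(z)=f_Y(z)/N!$ for almost every $z\in D$.*

*Proof.* Fix $t$, and let $S$ be the set of coordinates where the minimum is attained by the $Y$ term. The equation $H=z$ requires:

- for $i\notin S$: $X_i=z_i-t_+\ge0$ and $Y_i>z_i-t_-$;
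- for $i\in S$: $Y_i=z_i-t_-$ and $X_i>(z_i-t_+)_+$.

The coordinates $(X_i)_{i\in S}$ range over a simplex of volume $\Lambda^{|S|}/|S|!$, where $\Lambda=1-\sum_i(z_i-t_+)_+$. Put

$$\phi_S(z,t)=\frac1{|S|!}\prod_{i\in S}\big(\Lambda f(z_i-t_-)\big)\prod_{i\notin S}\bar F(z_i-t_-),\qquad a=\min\big(2,\min_{i\notin S}z_i\big).$$

The density $g$ therefore exists, and

$$\frac{g(z)}{N!}=\frac13\sum_S\int_{-1}^a\phi_S(z,t)\,dt=2^N\,\mathbb E\Big(\phi_S(z,\min(t,a))-\frac{2-a}3\,\phi_S(z,a)\Big),\tag{5}$$

where $S$ is drawn with fair coins and $t$ is uniform on $[-1,2]$.

The function $f$ is a linear combination of three ReLUs, and $1-\bar F$ is a linear combination of their squares. So the integrand in (5) is an arithmetic formula, that is, a tree of $\mathcal O(N)$ sums and products. Its leaves, including $\Lambda$, $a$, $1/|S|!$ and the bits of $S$, are computed by a program of size $\mathcal O(N)$. The same holds for $f_Y(z)/N!$.

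For $|u|,|v|\le B$ and a fresh seed $\xi$,

$$uv=B\,\mathbb E\big((|u+v|-2B\xi)_+-(|u-v|-2B\xi)_+\big).$$

Working up from the leaves, replace each product by this constant-size random expression, with $B$ a bound on its actual inputs. Given the leaves, disjoint subtrees are independent. By induction, every node has the correct conditional mean. ∎

The programs $\Psi,\Psi'$ do not depend on $\delta$ or $\eta$, and on $D$ their outputs are bounded in absolute value by some $K_N$. We now fix $0<\eta\le1/24$ and $\delta$ so small that

$$(12\eta+\kappa^{-2}-1)K_N\le1/4.\tag{6}$$

The clipping in Algorithm 2 is then inactive when $X^1\in D$.

#### An independent margin

Define

$$u\star v=\min(2u,\,2v,\,1-|u-v|).$$

For independent uniforms, $\mathbb P(u\star v>a)=(1-a/2)^2-(a/2)^2=1-a$ on $[0,1]$. Also $u\star1=u$. Hence $u\star v$ is uniform whenever $u$ is uniform and $v$ is an independent mixture of a uniform and the constant $1$.

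Let $\omega$ be the least positive value that $p$ or $1-p$ can take, over all coins in steps 1 and 2 of Algorithm 2. Give each coin and each test a margin:

$$v_{\rm coin}=\min\big(1,|\xi-p|/\omega\big),\qquad v_{\rm test}=\min(|\theta-p|,p)+\min(|\theta-p|,1-p).$$

Start from a fresh seed and apply $u\leftarrow u\star v$ with all coin margins, then with all test margins. Call the result $m'$.

Give each trial the *guard* $[2\langle s\rangle/\delta-1]+\mathbf 1_{\alpha\ne0}$. Let $\mathcal E$ be the event that both trials accept. Define $m$ as the minimum of $m'$, $\mathbf 1_{\mathcal E}$ and the two guards. All of this has size $\mathcal O(N)$.

**Lemma 8 (Margin).** *Outside $\mathcal E$, $m=0$. Given $\mathcal E$, $m$ is uniform and independent of $(X^1,X^2,Y,\Delta)$.*

*Proof.* The first claim holds because $m'$ and the guards are nonnegative. An accepted trial with $\alpha=0$ has $p_j<1$ almost surely, so $\langle s\rangle>\delta$. Both guards are thus at least $1$ on $\mathcal E$, and $m=m'$ there.

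Condition on all coin outcomes and on all seeds of steps 1 and 2 that do not belong to coins. This fixes every coin probability $p$. The coin seeds are then independent, each uniform on $[0,p)$ or on $[p,1]$, an interval of length at least $\omega$. So their margins are independent mixtures of a uniform and the constant $1$. The value obtained after the coin margins is therefore uniform and independent of everything conditioned on. That includes $\mathcal E$, $(X^1,X^2,Y,\Delta)$ and the test margins.

Next condition only on $\mathcal E$ and $(X^1,X^2,Y,\Delta)$. This fixes the test probabilities, and by Lemma 6 the test seeds remain i.i.d. uniform. The margin $v_{\rm test}$ is the distribution function of $|\theta-p|$ evaluated at $|\theta-p|$. The test margins are thus i.i.d. uniform, and $m'$ is uniform. ∎

#### Completing the proof

*The law of Algorithm 2.* We have $\mathbb P(\mathcal E)=\kappa^2$, and $\hat X=Y$ outside $\mathcal E$. Condition on $\mathcal E$. Then $X^1,X^2,Y$ are independent, and $X^1,X^2$ are uniform on $D$. Put $\bar\Delta(z)=\mathbb E(\Delta\mid X^1=z)$. Lemma 7 and (6) give

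$$N!\,\bar\Delta=12\eta g+(\kappa^{-2}-1)f_Y,\qquad\mathbb E\Delta=12\eta+\kappa^{-2}-1.\tag{7}$$

Since $6\eta\le\min(b,1-b)$, the range $[0,1]$ of $m$ splits as follows.

- On $[3\eta,b-3\eta]$, of length $\frac12-6\eta-\Delta$, we have $\hat X=X^1$.
- On $[b+3\eta,1-3\eta]$, of length $\frac12-6\eta+\Delta$, we have $\hat X=X^2$.
- On each of the four remaining intervals, of length $3\eta$, we have $\hat X=H(X^k,Y,t_k)$ for one $k$, and $t_k$ runs affinely through $[-1,2]$.

By Lemma 8 and the independence of $X^2$ and $\Delta$, the conditional density of $\hat X$ on $D$ is

$$N!\,(1-12\eta-\bar\Delta+\mathbb E\Delta)+12\eta g\overset{(7)}=\kappa^{-2}N!-(\kappa^{-2}-1)f_Y.$$

Multiplying by $\kappa^2$ and adding $(1-\kappa^2)f_Y$ gives exactly $N!$. So $\hat X$ is uniform on $D$, and its partial sums have the law of the OS.

*Removing the discontinuities.* Algorithm 2 has size $\mathcal O(N)$. Its only nodes that are not network nodes are the coins, the tests and two ceilings. Make the replacements

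$$\mathbf 1\{\xi<p\}\ \longrightarrow\ \Big[\frac{p-\xi}\zeta\Big]\quad\text{(coins and tests)},\qquad\lceil u\rceil\ \longrightarrow\ \sum_{i=0}^{N-1}\Big[\frac{2(u-i)}\delta\Big].$$

Choose $\zeta>0$ with $2^R\zeta\max(2,1/\omega)\le\eta$, where $R$ is the number of $\star$ operations. The result is a ReLU generator of size $\mathcal O(N)$. We claim that it has the same output as Algorithm 2 for every value of the seeds.

Order the nodes so that each margin is computed before its coin or test, and each guard before its ceiling. If no node differs between the two computations, the claim holds. Otherwise consider the first node that differs.

- If it is a coin or a test, then $|\xi-p|<\zeta$. Its margin is the same in both computations and is at most $\zeta\max(2,1/\omega)$. Since $u\star v\le2\min(u,v)$ for all reals, both computations have $m\le\eta$.
- If it is a ceiling, then $\alpha=0$ and $\langle s\rangle<\delta/2$. The guard is $0$ in both computations, so again $m\le\eta$.

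Whatever happens at the other nodes, the clipping and the positive parts ensure $b\ge1/4$ and $X^1,X^2\ge0$. Thus $m\le\eta$ implies $t_1\ge1$ and $t_2=2$, and hence $\hat X=Y$. The vector $Y$ is an affine function of its own seeds, so it is the same in both computations. This proves the claim and the theorem. ∎

### C.3 Proof of Theorem 3

Suppose the generator has $k<cN$ neurons. Let $y_i=n(U_{i:N}-U_{i-1:N})$ for $1\le i\le N$, with $U_{0:N}=0$. Define $\hat y(\xi)$ in the same way from the output on the seed vector $\xi$. The assumed coupling gives $\mathbb E\|y-\hat y\|_1\le4cN$.

The vector $\hat y$ is an affine function of the seeds and of the $k$ neuron values. Hence $w=\hat y(\xi)+\hat y(\mathbf 1-\xi)$ lies in a fixed affine subspace of dimension at most $k$. Since $\mathbf 1-\xi$ is also uniform, we can apply the coupling to both terms. This gives vectors $y,y'$, each with the law of the scaled spacings, such that

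$$\mathbb E\|r\|_1\le8cN,\qquad r=y+y'-w.\tag{8}$$

Let $a=e^{-14}/4$ and $A=\{i:w_i>6\}$, and suppose $\|r\|_1<aN$. Then $6|A|\le2n+aN$, so $|A|\le N/2$ for $N\ge3$. For $i\notin A$, nonnegativity of $y'$ gives $y_i\le6+|r_i|$. So fewer than $aN$ indices outside $A$ have $y_i\ge7$.

Write $y_i=nE_i/\sum_{l\le n}E_l$. With probability $1-o(1)$, the denominator is at most $2n$, and then $E_i\ge14$ implies $y_i\ge7$. For a fixed set of size at most $N/2$, the number of indices outside it with $E_i\ge14$ is binomial with mean at least $2aN$. By Chernoff's bound, this number is below $aN$ with probability at most $e^{-aN/4}$. A union bound over the possible sets $A$, counted by (B5), gives

$$\mathbb P(\|r\|_1<aN)\le o(1)+\Big(\frac{eN}{k+1}\Big)^{k+1}e^{-aN/4}.$$

For a small enough $c$, the right side tends to $0$. Then $\mathbb E\|r\|_1\ge aN/2$ for large $N$, which contradicts (8) once $c<a/16$. ∎
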